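# Sharp thresholds for the uniform normal approximation of the wavelet estimator in regression with linear process errors and ρ-mixing innovations

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the regression model $Y_i=g(t_i)+\varepsilon_i$ with $\varepsilon_i=\sum_j a_je_{i-j}$. The innovations $e_i$ are centered, identically distributed and weakly stationary, with a finite moment of order $p>2$, positive long-run variance and $\rho(n)=O(n^{-\lambda})$. We prove that their partial sums admit the Komlós–Major–Tusnády approximation with error $o(n^{1/p})$ if $\lambda>(p-2)/4$, and that this can fail if $\lambda<(p-2)/4$.

We then study the wavelet estimator at resolution $2^m=n^{\gamma+o(1)}$, $0<\gamma<1-2/p$, for a compactly supported Lipschitz scaling function, a regular design, and sufficiently summable $a_j$ with nonzero sum. If $\gamma<2\lambda/(1+2\lambda)$, its maximal standardized deviation over an interior interval has asymptotically the same distribution as for Gaussian errors. Beyond this threshold the deviation can be larger by a constant factor. The worst factor, attained along a subsequence, is the square root of $\max_{k\ge0}2^k\{1-k\lambda(1-\gamma)/\gamma\}$.

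**MSC:** 60F17; 60F10; 62G08; 62G15

**Keywords:** wavelet estimator; ρ-mixing; strong approximation; confidence band; linear process

## 1 Introduction

A normal approximation for a curve estimator at one point yields a confidence interval. A confidence band needs an approximation at all points together, and the dependence of the errors limits the resolution at which this is possible.

For wavelet estimators the pointwise question has received much attention. Ding and Li [1] gave Berry–Esseen bounds, with rates approaching $n^{-1/6}$, for linear process errors whose innovations satisfy $\rho(n)=O(n^{-\lambda})$ with $\lambda>2$. Li *et al.* [2] had treated φ-mixing innovations. For Berry–Esseen bounds for mixing sums, see Tikhomirov [3], Zuparov [4] and Lu *et al.* [5]. Wavelet confidence bands under independence were developed by Giné and Nickl [6] and Bull [7].

We work with the model of [1],
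$$Y_i=g(t_i)+\varepsilon_i,\qquad \varepsilon_i=\sum_{j\in\mathbb Z}a_je_{i-j}\qquad(1\le i\le n).\tag{1.1}$$
Let $A_1,\dots,A_n$ be consecutive intervals partitioning $[0,1]$, with $t_i\in A_i$. For a scaling function $\phi$ and a level $m=m(n)$, put $E_m(t,s)=2^m\sum_l\phi(2^mt-l)\phi(2^ms-l)$. The wavelet estimator is
$$g_n(t)=\sum_{i=1}^nw_i(t)Y_i,\qquad w_i(t)=\int_{A_i}E_m(t,s)\,ds.\tag{1.2}$$

**Definition 1.1** (Kolmogorov and Rozanov [8]) The coefficient $\rho(n)$ is the supremum of $|\operatorname{Corr}(F,F')|$ over all $k$ and all square integrable functions $F$ of $(e_i)_{i\le k}$ and $F'$ of $(e_i)_{i\ge k+n}$. The sequence is ρ-mixing if $\rho(n)\to0$.

The usual route to a band is a strong approximation of $S_n=e_1+\dots+e_n$ by Brownian motion. For i.i.d. variables with $p$ moments the optimal error is $o(n^{1/p})$, by Komlós, Major and Tusnády [9] and Major [10]. Shao [11] proved almost sure invariance principles for ρ-mixing sequences under logarithmic mixing rates. Shao and Lu [12], Merlevède and Rio [13] and Dedecker *et al.* [14] obtained errors close to $n^{1/p}$ under mixing or projective conditions, within the range $p\le4$. Berkes, Liu and Wu [15] reached every $p$ for functions of independent variables, and [16] gives sharp dependence conditions in that setting. Merlevède and Rio [17] treated geometrically ergodic Markov chains. We know of no published error smaller than $n^{1/4}$ when the only dependence assumption is a ρ-mixing rate.

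This paper determines three things: the ρ-mixing exponent needed for the optimal strong approximation, the resolution exponent up to which Gaussian bands for (1.2) are valid, and the exact amount by which such bands can fail at higher resolutions.

The main step adds a small Gaussian coboundary to the block sums. After large values are separated, the conditional law of the next block given the whole past is close to a finite-memory kernel, with a relative entropy governed by the *square* of the mixing coefficient. The expansion we use is of the type introduced by Stein [18] and Tikhomirov [3]. Gaussian smoothing and score functions are familiar from entropic limit theorems such as Barron's [19]. The conditioning argument in Lemma 3.5 is due to Berkes, Liu and Wu [15].

## 2 Assumptions and main results

We use the following assumptions.

- **(A1)** The $e_i$ are identically distributed, $Ee_0=0$, $E|e_0|^p<\infty$ for some $p>2$, and $\operatorname{Cov}(e_i,e_j)$ depends only on $i-j$. Moreover $\rho(n)=O(n^{-\lambda})$ for some $\lambda>0$, and $\sigma^2=\lim n^{-1}\operatorname{Var}S_n>0$.
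- **(A2)** $\sum_j|a_j|(1+|j|)^{1/2-1/p}<\infty$ and $a=\sum_ja_j\ne0$.
- **(A3)** $\phi$ is Lipschitz with compact support, $\int\phi=1$ and $\sum_l\phi(x-l)\equiv1$.
- **(A4)** $c/n\le|A_i|\le C/n$ and $\sum_{i<n}\big||A_{i+1}|-|A_i|\big|\le C/n$, for constants $c,C>0$.

**Remark 2.1** The limit $\sigma^2$ exists by Lemma A.2. Strict stationarity is not required.

The hypotheses of [1] imply (A1) and (A2). There the spectral density of $(\varepsilon_i)$ is bounded below, so $\sum a_je^{\mathrm ij\omega}$ has no zero, and Wiener's lemma transfers weak stationarity to $(e_i)$. It is also assumed there that $\sum_{|j|>n}|a_j|=o(n^{-1/2})$. The compact support in (A3) and the variation bound in (A4) are additional to [1].

Fix a compact interval $\mathcal T\subset(0,1)$ of positive length. Put $s_n(t)^2=\sum_iw_i(t)^2$ and
$$M_n=\sup_{t\in\mathcal T}\frac{|g_n(t)-Eg_n(t)|}{|a|\sigma s_n(t)},\qquad M_n^*=\sup_{t\in\mathcal T}\frac{|\sum_iw_i(t)Z_i|}{s_n(t)},$$
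where the $Z_i$ are independent standard normal variables.

**Theorem 2.1** *Suppose that (A1) holds with $\lambda>(p-2)/4$. On an enlarged probability space there is a standard Brownian motion $W$ such that*
$$S_n-\sigma W(n)=o(n^{1/p})\quad\text{a.s.}$$

**Theorem 2.2** *Suppose that (A1)–(A4) hold with $\lambda>(p-2)/4$. If $m\to\infty$ and $2^m=O(n^{1-2/p}/\log n)$, then*
$$\sup_u|P(M_n\le u)-P(M_n^*\le u)|\to0.\tag{2.1}$$

**Theorem 2.3** *Let $\lambda>0$ and $2^m=n^{\gamma+o(1)}$ with $0<\gamma<1$. Define $\kappa\ge1$ by*
$$\kappa^2=\max_{k=0,1,2,\dots}2^k\Big(1-\frac{k\lambda(1-\gamma)}{\gamma}\Big).$$

*(i) If (A1)–(A4) hold and $\gamma<1-2/p$, then $M_n\le(\kappa+o_P(1))\sqrt{2\log2^m}$.*

*(ii) Suppose that $\gamma>2\lambda/(1+2\lambda)$, that (A3) holds and that $|A_i|=1/n$. There is a strictly stationary sequence $e_i\in\{-1,1\}$, satisfying (A1) with this $\lambda$ and every $p$, such that for $\varepsilon_i=e_i$ we have $M_n/\sqrt{2\log2^m}\to\kappa$ in probability along a subsequence.*

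Note that $\kappa>1$ exactly when $\gamma>2\lambda/(1+2\lambda)$. For example, let $\gamma=1/2$. Then $\kappa^2$ equals $1$ for $\lambda\ge1/2$, equals $2(1-\lambda)$ on $[1/3,1/2]$, equals $4(1-2\lambda)$ on $[1/4,1/3]$, and so on.

**Corollary 2.1** *Let $2^m=n^{\gamma+o(1)}$, $0<\gamma<1$, and let $q_n$ be the quantile of $M_n^*$ of a fixed order $\tau\in(0,1)$. If (A1)–(A4) hold and*
$$\gamma<\min\Big\{1-\frac2p,\ \frac{2\lambda}{1+2\lambda}\Big\},$$
*then (2.1) holds and $P(M_n\le q_n)\to\tau$. In the setting of Theorem 2.3(ii), $\liminf P(M_n\le q_n)=0$.*

**Corollary 2.2** *Let $0<\lambda<(p-2)/4$. There is a strictly stationary sequence $e_i\in\{-1,1\}$ satisfying (A1) for which no coupling gives $\max_{k\le n}|S_k-\sigma W(k)|=O_P(n^{1/p})$.*

**Remark 2.2** For Lipschitz $g$ the bias on $\mathcal T$ is $O(2^{-m})$. Hence, if also $\gamma>1/3$, the first part of Corollary 2.1 makes $g_n(t)\pm q_n|a|\sigma s_n(t)$ an asymptotically exact band for $g$. We treat $|a|\sigma$ as known. We do not decide the boundary case $\lambda=(p-2)/4$ of Theorem 2.1, or the boundary case $\gamma=2\lambda/(1+2\lambda)$ of Corollary 2.1.

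## 3 Some lemmas

Write $x\lesssim y$ for $x\le Cy$. Put $\bar v(n)=(\operatorname{Var}S_{2n}-\operatorname{Var}S_n)/n$. Let $C_j$ be the covariance of two sums of $n$ consecutive $e_i$ whose starting points are $jn$ apart. Then
$$n\bar v(n)=C_0+2C_1,\qquad n\{\bar v(2n)-\bar v(n)\}=2C_2+C_3=O(n\rho(n)),$$
by Lemma A.1. Summing over $n,2n,4n,\dots$ gives
$$|\bar v(n)-\sigma^2|\le Cn^{-\lambda},\tag{3.1}$$
where $C$ depends only on $Ee_0^2$ and the bound on $\rho$.

Lemmas 3.1–3.5 are proved under the hypotheses of Theorem 2.1. Let $D=4p+13$, let $0<\delta\le1/(8D)$ be small, and put $\eta_k=k^{-\delta}$. Let $\ell_k$ and $b_k$ be the largest powers of two not exceeding
$$k^{2(1-\delta)/(p-2)}\quad\text{and}\quad k^{2(1-\delta)/(p-2)}\eta_k^{2D+2},$$
respectively. Divide the positive integers into consecutive *blocks* of lengths $\ell_k$, and divide block $k$ into *cells* of length $b_k$. With $n_k=\ell_1+\dots+\ell_k$,
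$$r_k:=n_k^{1/p}\asymp\ell_k^{1/2}k^{\delta/p},\qquad \ell_k^{1-p/2}\asymp(k\eta_k)^{-1},\qquad\vartheta_k:=(b_k/\ell_k)^{1/2}\asymp\eta_k^{D+1}.\tag{3.2}$$

Number the cells consecutively. For a cell $s$ in block $k$, let $y_s$ be the sum of its $e_i$ divided by $\sqrt{\ell_k}$. Call the cell *large* if $|y_s|>\eta_k^4$. If it is large, let $z_s$ be a nearest multiple of $\eta_k^D$ to $y_s$, and otherwise let $z_s=0$. Put $u_s=y_s-z_s+Ez_s$. Summing over the cells of block $k$, define
$$B_k=\sum_su_s,\qquad J_k=\sum_sz_s,\qquad V_k=B_k+\eta_kZ_k-\eta_{k-1}(\ell_{k-1}/\ell_k)^{1/2}Z_{k-1}.$$
Here $(Z_k)$ is a standard normal i.i.d. sequence independent of $(e_i)$, and the last term is absent for $k=1$. The noise telescopes:
$$S_{n_k}=\sum_{i\le k}\sqrt{\ell_i}\,(V_i+J_i-EJ_i)-\eta_k\sqrt{\ell_k}\,Z_k.\tag{3.3}$$

Below, $k$ is large and we often drop it from $\eta,\ell,b,\vartheta$. All cells considered lie in blocks at bounded distance from block $k$, so their parameters are comparable. Constants may depend on any fixed quantity, but not on $k$. *Negligible* means $O(k^{-A})$ for every $A$. For any $c>0$, a variable with bounded moments of all orders exceeds $\eta^{-c}$ with negligible probability.

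**Lemma 3.1** *If $\delta$ is small enough, the following hold.*

*(i) $|u_s|\lesssim\eta^4$, $\|u_s\|_2\lesssim\vartheta$ and $\|u_s-y_s\|_2=o(\vartheta)$. Sums of consecutive $u_s$ within a block, and $V_k$, have bounded moments of all orders.*

*(ii) $P(s\text{ is large})\lesssim\vartheta^2k^{-1}\eta^{12-D}$. If $J$ is the sum of $z_s$ over any set of cells of one block, then*
$$E|J|+EJ^2\lesssim k^{-1}\eta^{-3D},\qquad\sum_{z\ne0}P(J=z)^{1/2}\lesssim k^{-1/2}\eta^{-3D}.$$

*(iii) For $s\ne s'$, $\ b^{-2\lambda}+P(|y_s|>\eta^D,\ |y_{s'}|>\eta^D)\lesssim k^{-1}\eta^{20D}$.*

*(iv) For all $s,s'$, $\ E[(|u_s|+\vartheta);\ s'\text{ is large}]\lesssim\vartheta^2k^{-1}\eta^{12}$.*

*Proof of Lemma 3.1* Let $y=\ell^{-1/2}\sum_{i\in I}e_i$, where $I$ is an interval with $|I|\lesssim b$, and let $x\ge\eta^D/2$. Truncating the $e_i$ at $x\sqrt\ell$ changes the mean of $y$ by $O(\vartheta^2/x)=o(x)$. Lemma A.1 therefore gives, for every $q>p$,
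$$P(|y|>x)\lesssim|I|\ell^{-p/2}x^{-p}+(\vartheta/x)^q.\tag{3.4}$$
Since $|z_s|\le2|y_s|$, integration and (3.2) give
$$P(s\text{ is large})+E|z_s|+Ez_s^2\lesssim\vartheta^2k^{-1}\eta^{-4p-1}=\vartheta^2k^{-1}\eta^{12-D}=o(\vartheta^2).$$
Together with Lemma A.1 applied to the cells, this proves (i).

A block has $\vartheta^{-2}$ cells, so the moment bounds in (ii) follow from the triangle inequality. Since $J$ is lattice valued, the Cauchy–Schwarz inequality gives $\sum_{z\neq0}P(J=z)^{1/2}\lesssim\eta^{-D}\|J\|_2$. This proves (ii).

For (iii), delete the last $\lceil\sqrt b\rceil$ terms of the earlier cell. By (3.4) and Definition 1.1, the probability in (iii) is
$$\lesssim k^{-1}\eta^{-2pD-2}\big(b^{-1/2}+k^{-1}+b^{-\lambda/2}\big).$$
As $\delta\to0$, the exponent of $k$ in $b$ tends to $2/(p-2)$. Since $4\lambda/(p-2)>1$, (iii) holds for small $\delta$. We fix such a $\delta$.

Finally, $|u_s|+\vartheta\lesssim\eta^D$ if $s$ is large or if $|y_s|\le\eta^D$. So (iv) follows from (ii) and (iii). □

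Let $\mathcal G_k=\sigma(V_i,J_i:i\le k)$. A *test function* is a bounded function $f$ of these variables with bounded derivatives of all orders in the $V_i$. Multi-indices refer to derivatives in the $V_i$, and $1_j$ is the $j$th unit multi-index. We regard a multi-index as fixed when its pattern relative to $k$ is fixed.

For fixed $d$, the contribution of $Z_{k-d+1},\dots,Z_k$ to $(V_{k-d+1},\dots,V_k)$ is Gaussian with covariance between $c\eta^2I$ and $C\eta^2I$. Gaussian integration by parts thus gives $\mathcal G_k$-measurable variables $H_\beta$ such that
$$E\,\partial^\beta f=E[H_\beta f],\qquad H_0=1,\qquad\|H_\beta\|_q\lesssim\eta^{-|\beta|}\quad(q<\infty).\tag{3.5}$$

**Lemma 3.2** *Fix $k-j\ge0$ and a multi-index $\beta$ supported on $\{j,\dots,k\}$. There are numbers $c_\alpha$, indexed by nonzero multi-indices of bounded order supported on $\{j-1,j,j+1\}\cap[1,k]$, such that*
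$$c_{1_j}\to\sigma^2,\qquad|c_\alpha|\lesssim\eta^{|\alpha|+1}\quad(\alpha\ne1_j),$$
*and such that $\mathcal R=V_jH_\beta-\beta_jH_{\beta-1_j}-\sum_\alpha c_\alpha H_{\beta+\alpha}$ satisfies*
$$\|\mathcal R\|_2\lesssim k^{-1/2}\eta^{3-|\beta|-(k-j)}.$$

*Proof of Lemma 3.2* Put $d=k-j+2$ and $\Delta=k^{-1/2}\eta^{6-d}$. Write $(V_{j-1},\dots,V_k)=X+G$, where $G$ is the contribution of $Z_{j-1},\dots,Z_k$. Let $\psi$ be the density of $G$. For a test function $f$,
$$E[(V_jH_\beta-\beta_jH_{\beta-1_j})f]=E[V_j\partial^\beta f]=\sum_i\operatorname{Cov}(G_j,G_i)E\,\partial^{\beta+1_i}f+\sum_sE[u_s\partial^\beta f],\tag{3.6}$$
where $s$ runs over the cells of block $j$. The covariances are $O(\eta^2)$ and vanish for $|i-j|>1$.

*Step 1: expansion.* Fix an integer $Q\ge2$ with $\eta^{3Q}\lesssim\vartheta^2k^{-1}\eta^{12}$, and fix $s$. Consider terms $E[U\partial^{\beta+\alpha}f]$ with $|\alpha|<Q$, where $U$ is a function of the cells $s-r,\dots,s+r$ for some $r\le|\alpha|$ and
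$$|U|\lesssim\eta^{4|\alpha|}(|u_s|+\vartheta).\tag{3.7}$$
The initial term has $U=u_s$, $\alpha=0$ and $r=0$.

Let $x\in\mathbb R^d$ be the contribution to $X$ of the cells $s-r-1,\dots,s+r+1$. Cells after block $k$ contribute nothing. Then $|x|\lesssim\eta^4$ and $\|x\|_2\lesssim\vartheta$. A superscript $x$ will mean that $X$ is replaced by $X-x$. Put $\bar U=U-EU$ and $U_\nu=\bar U(-x)^\nu/\nu!$.

Integrate over $G$ and apply Taylor's formula to $E[\bar U(\partial^{\beta+\alpha}f)^x]$. After the integration, a derivative of order $i$ is $O(\eta^{-i}\|f\|_\infty)$. Rearranging gives
$$\begin{aligned}E[U\partial^{\beta+\alpha}f]={}&EU\cdot E\,\partial^{\beta+\alpha}f-\sum_{1\le|\nu|<Q-|\alpha|}E[U_\nu\partial^{\beta+\alpha+\nu}f]\\&+E[\bar U(\partial^{\beta+\alpha}f)^x]+O(\eta^{3Q-|\beta|}\|f\|_\infty).\end{aligned}\tag{3.8}$$
Each $U_\nu$ is of the same kind as $U$, with $\alpha+\nu$ and $r+1$ in place of $\alpha$ and $r$. By the Cauchy–Schwarz inequality, $|EU_\nu|\lesssim\vartheta^2\eta^{4(|\alpha+\nu|-1)}$.

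Iterate (3.8), which ends after at most $Q$ rounds, and sum over $s$. Let $c_\alpha$ be the total coefficient of $E\,\partial^{\beta+\alpha}f$ so obtained in (3.6). There is no term with $\alpha=0$, since $Eu_s=0$. For $|\alpha|\ge2$ we get $|c_\alpha|\lesssim\eta^{4(|\alpha|-1)}\le\eta^{|\alpha|+1}$. Only the noise and one boundary cell contribute to $c_{1_{j\pm1}}$, which is therefore $O(\eta^2)$. Finally,
$$c_{1_j}=\sum_sE[u_s(u_{s-1}+u_s+u_{s+1})]+O(\eta^2)=\bar v(b_j)+o(1)\to\sigma^2.$$

*Step 2: decoupling.* We claim that
$$|E[\bar U(\partial^{\beta+\alpha}f)^x]|\lesssim\vartheta^2\eta^{-|\beta|}\big(\Delta\|f\|_2+\Delta^2\|f\|_\infty\big).\tag{3.9}$$
The expectation equals $E[\bar Uh(G)f^x]$, where $h=(-\partial)^{\beta+\alpha}\psi/\psi$. We have $\|h(G)\|_q\lesssim\eta^{-|\beta+\alpha|}$ and $\sup h^2\psi\lesssim\eta^{-2|\beta+\alpha|-d}$.

Let $f^\circ$ be obtained from $f^x$ by deleting the cells $s-r-1,\dots,s+r+1$ from the $J_i$ as well. Then $f^\circ=f^x$ unless one of these cells is large. By (3.7) and Lemma 3.1(iv), replacing $f^x$ by $f^\circ$ costs $O(\vartheta^2\eta^{-|\beta|}k^{-1}\eta^{12}\|f\|_\infty)$, which (3.9) allows.

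Let $X^+,J^+\in\mathbb R^d$ be the contributions of the cells after $s+r+1$ to $X$ and to $(J_{j-1},\dots,J_k)$. Then $f^\circ=F_{X^++G,\,J^+}$, where for fixed $(t,z)$ the variable $F_{t,z}$ depends only on the cells before $s-r-1$ and on $Z_1,\dots,Z_{j-2}$.

Let $\mathcal B=\{t\in\mathbb R^d:|t|\le1/\eta\}$, and let $\mathcal Z$ be the set of possible values of $J^+$ with at most one nonzero coordinate. The event $X^++G\notin\mathcal B$ has negligible probability. The event $J^+\notin\mathcal Z$ is independent of $G$, and by Lemma 3.1(iii) it has probability $O(\vartheta^{-4}k^{-1}\eta^{20D})$. Both events can therefore be discarded. What remains is
$$\sum_{z\in\mathcal Z}\int_{\mathcal B}E[F_{t,z}\,\bar U\,h(t-X^+)\chi_{t,z}]\,dt,\qquad\chi_{t,z}=\psi(t-X^+)1_{\{J^+=z\}}.\tag{3.10}$$

The three factors $F_{t,z}$, $\bar U$ and $h(t-X^+)\chi_{t,z}$ are separated by whole cells, and $E\bar U=0$. Adjoining the independent $Z_i$ does not increase a maximal correlation. Two applications of Definition 1.1 therefore bound the integrand by a constant times
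$$b^{-\lambda}\|F_{t,z}\|_2\|\bar U\|_\infty\|h(t-X^+)\chi_{t,z}\|_2\lesssim b^{-\lambda}\eta^{-|\beta|-d/2}\|F_{t,z}\|_2(E\chi_{t,z})^{1/2}.$$
Put $A^2=\int_{\mathcal B}EF_{t,0}^2\,E\chi_{t,0}\,dt$. Apply the Cauchy–Schwarz inequality in $t$, using $|\mathcal B|\lesssim\eta^{-d}$, and use Lemma 3.1(ii) for the terms with $z\ne0$. This bounds (3.10) by a constant times
$$b^{-\lambda}\eta^{-|\beta|-d}\big(A+k^{-1/2}\eta^{-3D}\|f\|_\infty\big).\tag{3.11}$$

It remains to compare $A$ with $\|f\|_2$. Applying Definition 1.1 to $F_{t,0}^2$ and $\chi_{t,0}$ in the same way gives
$$A^2\le E(f^\circ)^2+Cb^{-\lambda}\eta^{-d}\|f\|_\infty A.$$
By Lemma 3.1(ii), $E(f^\circ)^2\le E(f^x)^2+Ck^{-1}\|f\|_\infty^2$. Since $|x|\lesssim\eta^4$, we have $\psi(t+x)\le2\psi(t)$ for $|t|\le1$, and the mass of $\psi(\cdot+x)$ outside this ball is negligible. Thus $E(f^x)^2\le2Ef^2+k^{-1}\|f\|_\infty^2$. It follows that
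$$A\lesssim\|f\|_2+k^{-1/2}\eta^{-d}\|f\|_\infty.$$
Inserting this and $b^{-\lambda}\lesssim k^{-1/2}\eta^{10D}$ into (3.11) proves (3.9).

*Step 3: conclusion.* Summing the errors over the $O(\vartheta^{-2})$ cells gives
$$|E[\mathcal Rf]|\lesssim\eta^{-|\beta|}(\Delta\|f\|_2+\Delta^2\|f\|_\infty).$$
By approximation, this holds for every bounded $\mathcal G_k$-measurable $f$. Take $f=\mathcal R1\{|\mathcal R|\le\eta^{-|\beta|-2}\}$. Then $E[\mathcal Rf]=\|f\|_2^2$, so $\|f\|_2\lesssim\Delta\eta^{-|\beta|-1}$. By (3.5), $\|\mathcal R\|_q\lesssim\eta^{-|\beta|-1}$ for every $q$, so $\|\mathcal R-f\|_2$ is negligible. □

The error in Lemma 3.2 grows by a factor $1/\eta$ for each block that we move into the past. Each such move, however, carries a coefficient of order $\eta^2$. This is why the following induction closes.

**Lemma 3.3** *There are a fixed $R\ge1$, numbers $c(k)\to\sigma^2$, and polynomials $P_k$ of bounded degree with bounded coefficients, such that*
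$$\|H_{1_k}-V_k/c(k)-\eta^2P_k(V_{k-R},\dots,V_k)\|_2\lesssim k^{-1/2}\eta^3.$$

*Proof of Lemma 3.3* Call a polynomial *local* if it involves a bounded number of the last $V_i$ and has bounded degree and coefficients. Put $\omega(0)=0$, and otherwise $\omega(\beta)=|\beta|+\max\{k-i:\beta_i>0\}$. We show that for every fixed $\beta$ and integer $r\ge0$ there is a local polynomial $P_{\beta,r}$ with
$$\|H_\beta-P_{\beta,r}\|_2\lesssim\eta^{-\omega(\beta)}(k^{-1/2}\eta^4+\eta^r).\tag{3.12}$$
For $r=0$ take $P_{\beta,0}=0$. For $r\ge1$ take $P_{0,r}=1$. We use induction on $r$ and, for given $r$, on the order of the multi-index.

Write a nonzero multi-index as $\beta'=\beta+1_j$, where $j$ is the smallest index in its support. Then $\omega(\beta')=|\beta|+1+k-j$, and Lemma 3.2 gives
$$c_{1_j}H_{\beta'}=V_jH_\beta-\beta_jH_{\beta-1_j}-\sum_{\alpha\ne1_j}c_\alpha H_{\beta+\alpha}-\mathcal R.\tag{3.13}$$
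On the right, substitute $P_{\beta,r}$, $P_{\beta-1_j,r}$ and $P_{\beta+\alpha,r-1}$, and drop $\mathcal R$. Each resulting error satisfies the bound (3.12) for $\beta'$:

- Multiplication by $V_j$ costs a factor $1/\eta$, up to a negligible term, and both $\omega(\beta)$ and $\omega(\beta-1_j)$ are at most $\omega(\beta')-1$.
- We have $\omega(\beta+\alpha)\le\omega(\beta')+|\alpha|$, so $|c_\alpha|\eta^{-\omega(\beta+\alpha)}\lesssim\eta^{1-\omega(\beta')}$.
- We have $\|\mathcal R\|_2\lesssim k^{-1/2}\eta^{4-\omega(\beta')}$.

This proves (3.12). Now use (3.13) with $j=k$ and $\beta=0$, and replace each $H_\alpha$ on the right by $P_{\alpha,r}$, where $\eta^r\le k^{-1}$. Since $c_\alpha=O(\eta^2)$ for $\alpha\neq1_k$, the result has the required form. □

Write $d_{TV}$ for the total variation distance between laws.

**Lemma 3.4** *There are a fixed $L\ge1$, independent random elements $\zeta_k$, and functions $\tilde V_k$ of $(\zeta_{k-L},\dots,\zeta_k)$ with bounded moments of all orders, for which the following holds. Let the $J_k'$ be independent of each other and of $(\zeta_k)$, with $J'_k$ distributed as $J_k$. Then*
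$$d_{TV}\big((V_i,J_i)_{i\ge k},(\tilde V_i,J_i')_{i\ge k}\big)\to0,\tag{3.14}$$
$$d_{TV}\big((V_i)_{k\le i\le k+L},(\tilde V_i)_{k\le i\le k+L}\big)\lesssim k^{-1/2}\eta_k^3.\tag{3.15}$$

*Proof of Lemma 3.4* Let $\tilde P_k$ be the primitive of $P_k$ in $v_k$ that vanishes at $v_k=0$, and let $r\ge1$ bound its degree. Take a smooth compactly supported $\chi$ equal to one on the unit ball of $\mathbb R^{R+1}$, and put $\Theta_k(v)=\eta^2\tilde P_k(v)\chi(\eta^{1/r}v)$. Then $|\Theta_k|+|\partial_k\Theta_k|\lesssim\eta$. Define a transition density by
$$\pi_k(v_k\mid v_{k-R},\dots,v_{k-1})\propto\exp\{-v_k^2/(2c(k))-\Theta_k(v)\}.$$

The conditional density $p_k$ of $V_k$ given $\mathcal G_{k-1}$ and $J_k$ is a Gaussian mixture, and $H_{1_k}=-(\log p_k)'(V_k)$. The cutoff acts only on an event of negligible probability. Lemmas 3.3 and A.6 therefore bound the relative entropy:
$$E\,\mathrm{KL}(p_k\,|\,\pi_k)\lesssim k^{-1}\eta^6.\tag{3.16}$$
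Next, delete the first cell from $J_k$ and apply Definition 1.1 to the indicator of each nonzero value of the remainder. Lemma 3.1(ii) and (iii) give
$$E\,d_{TV}\big(\mathcal L(J_k\mid\mathcal G_{k-1}),\mathcal L(J_k)\big)\lesssim\vartheta^2k^{-1}\eta^{12-D}+b^{-\lambda}k^{-1/2}\eta^{-3D}\lesssim k^{-1}\eta^6.\tag{3.17}$$
Both bounds are summable in $k$.

The density $\pi_k$ lies between $1-C\eta$ and $1+C\eta$ times the $N(0,c(k))$ density. So a chain with these transitions can be driven by independent $\zeta_k$ as follows. With probability $1-C\eta_k$, decided by $\zeta_k$, step $k$ is *fresh* and returns a normal variable contained in $\zeta_k$. Otherwise it uses $\zeta_k$ to sample the residual kernel.

Consider two runs that use the same $\zeta_i$ from time $k-L$ on, with arbitrary earlier values. They can differ at time $k$ only if there is a decreasing sequence of at least $L/R$ nonfresh times in $[k-L,k]$ that starts at $k$ and has steps at most $R$. For $L$ a large multiple of $R$, this has probability $O(\eta^{L/R})=O(k^{-3})$. Let $\tilde V_k$ be the value at time $k$ of the run whose values before time $k-L$ are zero. For small $k$ put $\tilde V_k=0$.

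Now consider the process that agrees with $(V_i,J_i)$ before time $k-L$, and afterwards draws $J_i$ independently from its marginal law and $V_i$ from $\pi_i$. From time $k$ on, it is within $O(k^{-2})$ of $(\tilde V_i,J_i')$ in total variation. By (3.16), (3.17) and Lemma A.5, it is within $o(1)$ of the true process. This proves (3.14).

By convexity, (3.16) remains true when we condition only on $V_1,\dots,V_{k-1}$. The chain rule for relative entropy over the times $k-L,\dots,k+L$ and Pinsker's inequality then give (3.15). □

**Lemma 3.5** *Put $U_k=\sqrt{\ell_k}(\tilde V_k-E\tilde V_k)$ and $v_k=\operatorname{Var}(U_1+\dots+U_k)$. There is a coupling with a Brownian motion such that $U_1+\dots+U_k-W(v_k)=o(r_k)$ a.s.*

*Proof of Lemma 3.5* By (3.2) and the Borel–Cantelli lemma, variables whose $L^q$ norms are $O(\sqrt{\ell_k})$ for every $q$ are $o(r_k)$ a.s. So we may ignore a bounded number of terms, and changes of order $\ell_k$ in the time of $W$. After grouping $L$ consecutive indices, we may assume that $U_k$ is a function of $(\zeta_{k-1},\zeta_k)$.

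Given $\mathcal K=\sigma(\zeta_{3i}:i\ge0)$, the sums $T_i=U_{3i+1}+U_{3i+2}+U_{3i+3}$ are independent. Their conditional means and variances have the form
$$\mu_i(\zeta_{3i})+\mu_i'(\zeta_{3i+3}),\qquad\tau_i(\zeta_{3i})^2+\tau_i'(\zeta_{3i+3})^2,$$
with $\mu_i$ and $\mu_i'$ centered. To see this for the variance, split $T_i-E(T_i|\mathcal K)$ into $E(T_i|\mathcal K,\zeta_{3i+1})-E(T_i|\mathcal K)$ and $T_i-E(T_i|\mathcal K,\zeta_{3i+1})$. These parts are conditionally orthogonal. The first does not involve $\zeta_{3i+3}$, and the second does not involve $\zeta_{3i}$.

Lemma A.3, with $q$ large, lets us replace $T_i$ by $\mu_i+\mu_i'+\tau_iN_i+\tau_i'N_i'$, where the $N_i,N'_i$ are independent standard normals independent of $\mathcal K$. The replacement preserves the variances of the partial sums. The regrouped variables $\mu'_{i-1}+\tau'_{i-1}N'_{i-1}+\mu_i+\tau_iN_i$ are independent and centered. A second application of Lemma A.3 completes the proof. □

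The remaining lemmas allow any $\lambda>0$. Put $N=n/2^m$. Call an array $(x_i)$, depending on $n$, *regular* if it is supported on an interval of $O(N)$ indices and
$$\sup_i|x_i|+\sum_i|x_{i+1}-x_i|=O(N^{-1/2}).$$

**Lemma 3.6** *Suppose that (A1)–(A4) hold and $m,N\to\infty$. Uniformly in $t\in\mathcal T$, $s_n(t)\asymp N^{-1/2}$ and the array $w_i(t)/s_n(t)$ is regular. Moreover,*
$$\max_{k\le n}|\varepsilon_1+\dots+\varepsilon_k-aS_k|=o_P(n^{1/p}).$$

*Proof of Lemma 3.6* The function $E_m(t,\cdot)$ has support of length $O(2^{-m})$, and its supremum and total variation are $O(2^m)$. Also $w_i(t)=|A_i|E_m(t,\xi_i)$ for some $\xi_i\in A_i$. By (A4), the array $\sqrt Nw_i(t)$ is regular. For large $m$ we have $\sum_iw_i(t)=1$, so the Cauchy–Schwarz inequality gives $s_n(t)^2\gtrsim1/N$.

The maximum in the statement is at most $\sum_j|a_j|D_{nj}$, where $D_{nj}=\max_{k\le n}|\sum_{i=1}^k(e_{i-j}-e_i)|$. For $0<|j|\le n$, the inner sum is a difference of two sums of length $|j|$. Cutting the range into pieces of length $|j|$ and using Lemma A.1 gives $\|D_{nj}\|_p\lesssim n^{1/p}|j|^{1/2-1/p}$. For $|j|>n$ the same bound follows from $\|D_{nj}\|_p\lesssim n^{1/2}$. For fixed $j$ we have $D_{nj}=o_P(n^{1/p})$, because $E|e_0|^p<\infty$. The claim follows from (A2). □

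Define
$$\Lambda(u)=\min_{k=0,1,2,\dots}(k\lambda+2^{-k}u),\qquad u\ge0.$$
This function is concave, strictly increasing and 1-Lipschitz. It equals $u$ for $u\le2\lambda$, and $\lambda+\Lambda(u/2)$ for $u\ge2\lambda$. For all $u$,
$$\Lambda(u)\le\min\{2\Lambda(u/2),\ \lambda+\Lambda(u/2)\}.\tag{3.18}$$

**Lemma 3.7** *Suppose that (A1) holds and $N\to\infty$. Fix $0<\epsilon_0<1/2$, and let $e_i'$ be $e_i1\{|e_i|\le N^{1/2-\epsilon_0}\}$ minus its mean. For every regular array with $\sigma^2\sum x_i^2\le1$ and every $u>0$, the sum $T=\sum x_ie_i'$ satisfies*
$$P\big(|T|\ge\sqrt{2u\log N}\big)\le N^{-\Lambda(u)+o(1)}.$$

Since the arrays are arbitrary, the bound is uniform over arrays with given regularity constants.

*Proof of Lemma 3.7* The spectral density of $(e_i)$ is continuous and $\sum(x_{i+1}-x_i)^2\to0$, so $\operatorname{Var}\sum x_ie_i=\sigma^2\sum x_i^2+o(1)$. By Lemma A.1, truncation changes this by $o(1)$.

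Cover the support by $K=\lceil N^\epsilon\rceil$ consecutive intervals of length $\asymp N/K$, where $\epsilon>0$ is small. Let $\xi_1,\dots,\xi_K$ be the corresponding parts of $T$. By Lemma A.1 with $q$ large, $P(\max|\xi_l|>1)=O(N^{-A})$ for every $A$. Put $y=\sqrt{2u\log N}$.

*Small $u$.* Delete the last $\lfloor N/K^3\rfloor$ terms of each $\xi_l$. The deleted terms have total $L^2$ norm $O(K^{-1/2})$. Let $T^\circ$ be the sum of the shortened parts, and $T^*$ the sum of independent copies of them. For small $\epsilon$ we have $K\rho(\lfloor N/K^3\rfloor)\lesssim1/K$. Hence $\operatorname{Var}T^*\le1+o(1)$, and the characteristic functions of $T^\circ$ and $T^*$ differ by $O(\min\{|t|,1/K\})$.

Let $f$ be a translate of a fixed smooth function, with $1_{[y-1,\infty)}\le f\le1_{[y-2,\infty)}$. Fourier inversion gives $|Ef(T^\circ)-Ef(T^*)|\lesssim K^{-1/2}$. By Lemma A.1, the third absolute moments of the parts sum to $O(K^{-1/2}+N^{-\epsilon_0})$. Lindeberg's replacement argument, applied to both tails, now gives
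$$P(|T|\ge y)\lesssim N^{-u+o(1)}+N^{-c},$$
where $c>0$ depends only on $\lambda$ and $\epsilon_0$. Since $\Lambda(u)\le u$, the lemma holds for $u\le c$.

*Doubling the range.* Suppose that the lemma holds for all values below $u/2$, and let $\epsilon$ be arbitrarily small. Put $T_l=\xi_1+\dots+\xi_l$. Let $v_l$ and $v_l'$ be the values of $\sigma^2\sum x_i^2$ over the first $l$ intervals and over the others. Define
$$\alpha_l=\frac{|T_l|}{\sqrt{v_l+\epsilon}},\qquad\beta_l=\frac{|T-T_l|}{\sqrt{v'_l+\epsilon}},\qquad y'=\frac y{\sqrt{2+4\epsilon}}.$$
If $|T|\ge y$, then $\max(\alpha_l,\beta_l)\ge y'$ for every $l$. Since $\alpha_0=\beta_K=0$, there is a first $l\ge1$ with $\alpha_l\ge y'$, and for this $l$ we have $\beta_{l-1}\ge y'$. If also $|\xi_l|\le1$, then
$$\alpha_{l-1}\ge y'-\epsilon^{-1/2}\quad\text{and}\quad\beta_l\ge y'-\epsilon^{-1/2}.$$
For fixed $l$, these two events concern regular arrays and are separated by the $l$th interval. Each has probability at most $N^{-\Lambda(u')+o(1)}$, where $u'=u/(2+5\epsilon)$. Definition 1.1 and a union bound give
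$$P(|T|\ge y)\le KN^{o(1)}\big\{N^{-2\Lambda(u')}+(N/K)^{-\lambda}N^{-\Lambda(u')}\big\}.$$
Let $\epsilon\to0$ and use (3.18). □

The counterexample will be built from *words*, that is, finite nonempty strings of signs. Let $\mu$ be a law on words that is invariant under changing all signs, with finite mean length $\bar L$. The associated *word process* $(e_i)$ is the stationary concatenation of independent words with law $\mu$. We say that $i$ is a renewal if a word ends at $i$. This has probability $1/\bar L$, and given it, the words on both sides are independent with law $\mu$.

**Lemma 3.8** *Suppose that*
$$\sum_{d\ge1}(1+d)^{2\lambda}\mu(\text{length}>d)\le\tfrac12.\tag{3.19}$$
*Suppose also that, for all $k\ge0$ and all square integrable functions $F$ of $(e_i)_{i\le0}$ and $F'$ of $(e_i)_{i>k}$,*
$$E[|FF'|;\ 0\text{ and }k+1\text{ lie in one word}]\le(k+1)^{-\lambda}\|F\|_2\|F'\|_2.\tag{3.20}$$
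*Then $\rho(n)\le Cn^{-\lambda}$, with $C$ depending only on $\lambda$, and $\sigma^2\ge1/3$.*

*Proof of Lemma 3.8* Let $u_d$ be the probability of a renewal at $d\ge0$ given one at $0$, and put $u_d=0$ for $d<0$. With $t(z)=\sum_{d\ge1}\mu(\text{length}>d)z^d$,
$$\sum_du_dz^d=\frac1{(1-z)(1+t(z))},\qquad\bar L=1+t(1)\le\tfrac32.$$
The $\ell^1$ norm with weights $(1+d)^{2\lambda}$ is submultiplicative. By (3.19), the coefficients of $1/(1+t)$ have norm at most $2$. Their partial sums are the $u_d$, so $|\bar Lu_d-1|\le3(1+d)^{-2\lambda}$ for $d\ge0$.

Let $EF=0$. Let $A$ be the first renewal in $[0,\infty)$ and $k-A'$ the last one in $(-\infty,k]$. By the renewal property and $EF=0$,
$$E[FF';A\le k]=\sum_{i,j\ge0}E[F;A=i]\,E[F';A'=j]\,(\bar Lu_{k-i-j}-1).$$
The terms with $i,j\le k/4$ contribute $O((k+1)^{-2\lambda})\|F\|_2\|F'\|_2$. Since $P(A=i)=P(A'=i)=\mu(\text{length}>i)/\bar L$, the Cauchy–Schwarz inequality and (3.19) bound the other terms by $O((k+1)^{-\lambda})\|F\|_2\|F'\|_2$. The event $A>k$ is covered by (3.20). This proves the bound on $\rho$.

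Given the renewals, different words are independent and symmetric. So $\operatorname{Var}S_n$ is at least the expected number of one-letter words in $[1,n]$, which is at least $n/3$. □

## 4 Proofs of the main results

*Proof of Theorem 2.1* Write $(x_k)\approx(x_k')$ if the two sequences can be coupled so that $\sum_{i\le k}(x_i-x_i')=o(r_k)$ a.s. Couplings can be glued together, so this relation is transitive.

Let $S_k^*=\max_{n_{k-1}<n\le n_k}|S_n-S_{n_{k-1}}|$. Fix $q>p/\delta$ and put $\Upsilon(x)=\min(|x|,|x|^q)$. Splitting the $e_i$ at $r_k$ and using Lemma A.1 gives
$$E\Upsilon(S_k^*/r_k)\lesssim\frac{\ell_k}{r_k}E[|e_0|;|e_0|>r_k]+\frac{\ell_k}{r_k^q}E[|e_0|^q;|e_0|\le r_k]+k^{-q\delta/p}.$$
For $x>0$ we have $\sum_{r_k<x}\ell_k/r_k\lesssim x^{p-1}$ and $\sum_{r_k\ge x}\ell_k/r_k^q\lesssim x^{p-q}$. Also $\sqrt{\ell_k}|J_k|\le S_k^*+\sqrt{\ell_k}(|B_k|+|EJ_k|)$. Hence
$$\sum_kE\Upsilon(S_k^*/r_k)<\infty,\qquad\sum_kE\Upsilon(\sqrt{\ell_k}J_k/r_k)<\infty.\tag{4.1}$$

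By (3.3), (3.14) and Lemma A.4,
$$(S_{n_k}-S_{n_{k-1}})\approx\big(\sqrt{\ell_k}E\tilde V_k+U_k+\sqrt{\ell_k}(J_k'-EJ_k')\big).\tag{4.2}$$

Consider the last term first. Split $\sqrt{\ell_k}J_k'$ at absolute value $r_k$. By (4.1) and Kronecker's lemma, the upper parts and their expectations have partial sums $o(r_k)$ a.s. Lemma A.3 applies to the centered lower parts. So the last term in (4.2) may be replaced by independent centered normal variables, independent of $(U_k)$, with variances at most $\ell_kEJ_k^2\lesssim\ell_kk^{-1/2}\eta_k$.

Next we compute $v_k$. By (3.15) and truncation at $1/\eta$,
$$|E\tilde V_k|+\max_{|i-k|\le L}|\operatorname{Cov}(\tilde V_k,\tilde V_i)-\operatorname{Cov}(V_k,V_i)|\lesssim k^{-1/2}\eta.$$
Suppose that $\ell_i$ is constant for $|i-k|\le L+1$. The noise then contributes nothing to $\sum_{|i-k|\le L}\operatorname{Cov}(V_k,V_i)$, because it telescopes. Replacing each $B_i$ by the normalized block sum $B_i+J_i-EJ_i$ changes this sum by $O(k^{-1}\eta^{-3D-1})=O(k^{-1/2}\eta)$, by Lemma 3.1(i) and (ii). After the replacement, the sum is $\bar v(\ell_k)+O(\ell_k^{-\lambda})$. By (3.1) and Lemma 3.1(iii),
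$$\sum_i\operatorname{Cov}(U_k,U_i)=\sigma^2\ell_k\{1+O(k^{-1/2}\eta_k)\}.$$
The length $\ell_i$ at least doubles at each change, so the excluded indices up to $k$ contribute only $O(\ell_k)$ to $v_k$. Therefore
$$v_k=\sum_{i\le k}\sigma^2\ell_i(1+\xi_i)+O(\ell_k),\qquad|\xi_i|\le\tfrac12,\qquad\sum_i\xi_i^2<\infty.$$

Lemma 3.5 and (4.2) now give $(S_{n_k}-S_{n_{k-1}})\approx(\sqrt{\ell_k}\,G_k)$, where the $G_k$ are independent normal variables with
$$\sum_k\{(EG_k)^2+(\operatorname{Var}G_k-\sigma^2)^2\}<\infty.$$
The relative entropy of $(G_i)_{i\ge k}$ with respect to an i.i.d. $N(0,\sigma^2)$ sequence tends to zero. By Pinsker's inequality and Lemma A.4, we may take the $G_k$ to be i.i.d. $N(0,\sigma^2)$.

Filling in with Brownian bridges gives $S_{n_k}-\sigma W(n_k)=o(r_k)$ a.s. Inside block $k$, $S_k^*=o(r_k)$ a.s. by (4.1), and $W$ oscillates by $O(\sqrt{\ell_k\log k})=o(r_k)$ a.s. Since $r_k/r_{k-1}\to1$, the theorem follows. □

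*Proof of Theorem 2.2* By Lemma 3.6 and summation by parts, for any numbers $y_i$,
$$\sup_{t\in\mathcal T}\frac{|\sum_iw_i(t)y_i|}{s_n(t)}\lesssim N^{-1/2}\max_{k\le n}|y_1+\dots+y_k|.\tag{4.3}$$
Take $Z_i=W(i)-W(i-1)$ and $y_i=\varepsilon_i-a\sigma Z_i$. Theorem 2.1 and Lemma 3.6 give
$$M_n-M_n^*=o_P(n^{1/p}N^{-1/2})=o_P((\log n)^{-1/2}).$$
We also have
$$\frac{\sum_iw_i(t)y_i}{s_n(t)}=\sum_l\frac{\phi(2^mt-l)}{\sqrt Ns_n(t)}\,\Gamma_l(y),\qquad\Gamma_l(y)=\sqrt N\sum_iy_i\,2^m\!\int_{A_i}\phi(2^ms-l)\,ds.\tag{4.4}$$
There are $O(2^m)$ relevant indices $l$, a bounded number for each $t$, and each $\Gamma_l$ has a regular array of coefficients. Thus $EM_n^*\lesssim E\max_l|\Gamma_l(Z)|\lesssim\sqrt{\log n}$. Lemma A.7 gives (2.1). □

*Proof of Theorem 2.3* Put $\theta=\gamma/(1-\gamma)$. Then $2^m=N^{\theta+o(1)}$, and the definitions give
$$\Lambda(\kappa^2\theta)=\theta.\tag{4.5}$$

*Part (i).* Since $\gamma<1-2/p$, we can choose $\epsilon_0>0$ with $nN^{-p(1/2-\epsilon_0)}\to0$. With probability tending to one, the truncation in Lemma 3.7 then affects none of $e_1,\dots,e_n$. The recentering changes their partial sums by $o(\sqrt N)$. By (4.3) and Lemma 3.6, we may replace $\varepsilon_i$ by $ae_i'$.

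Take a grid in $\mathcal T$ of mesh $2^{-m}/m$. It has $N^{\theta+o(1)}$ points. By Lemma 3.7, (4.5) and a union bound, the maximum over the grid is at most $(\kappa+o_P(1))\sqrt{2\theta\log N}$. The same lemma gives $\max_l|\Gamma_l(e')|=O_P(\sqrt{\log N})$. The coefficients of the $\Gamma_l$ in (4.4) are Lipschitz in $t$ with constant $O(2^m)$. So passing from the grid to $\mathcal T$ costs $O_P(\sqrt{\log N}/m)=o_P(1)$.

*Part (ii).* Here $\theta>2\lambda$. Let $\Psi=E_0(0,\cdot)/\|E_0(0,\cdot)\|_2$, and choose an integer $H$ such that $\Psi$ is supported in $[-H+1,H-1]$. We take $n$ to be a large power of two, so that $N$ is an integer. At $t=r2^{-m}\in\mathcal T$, with $r$ an integer, we have $w_i(t)/s_n(t)=x_{i-rN}$, where
$$x_i=N^{-1/2}\Psi(i/N)+O(N^{-3/2}),\qquad|x_{i+1}-x_i|\lesssim N^{-3/2}.\tag{4.6}$$

*Step 1: construction.* Let $\mu_0$ be the law of a single fair sign. Suppose that $\mu_{j-1}$ has been built, with words of length at most $L_{j-1}$ and long-run variance $\sigma_{j-1}^2$. Choose $u>0$, $y\ge j$ and $\lambda'>\lambda$ such that, with $u_*=u(1+4H/y^2)$,
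$$u>\kappa^2\theta-1/j,\qquad u>2\lambda',\qquad\Lambda'(u_*)<\theta.$$
Here $\Lambda'$ denotes $\Lambda$ with $\lambda'$ in place of $\lambda$. Such a choice is possible by (4.5). The integer $n=n(j)$ is chosen last and is very large. Put
$$K=\lceil4Hu\,y^{-2}\log N\rceil,\qquad h=\lceil2HN/K\rceil,\qquad y_l=y\,\Psi(-H+2Hl/K)\quad(1\le l\le K).$$

To generate *segment* $l$, concatenate independent $\mu_{j-1}$-words until the length is at least $h$. Then condition on two requirements:

- the sum of the letters, divided by $\sigma_{j-1}\sqrt h$, is within $1$ of $y_l$;
- all partial sums are at most $\sqrt{hK}$ in absolute value.

The $y_l$ stay bounded and $K\to\infty$ as $n\to\infty$. By the central limit theorem for renewal sums and Kolmogorov's inequality, the conditioning event has probability at least $\exp(-y_l^2/2-1)$ for large $n$.

For an interval $I\subset\{1,\dots,K\}$, put
$$u(I)=\frac1{\log N}\sum_{l\in I}(y_l^2/2+1).$$
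For the full interval, $u(I)\to u_*$. Let $\nu_I$ be the law of the word obtained by concatenating independent segments $l\in I$ and multiplying the result by a fair sign. Define
$$\pi_I=N^{-1-\Lambda'(u(I))}1\{u(I)>2\lambda'\},\qquad\mu_j=\Big(1-\sum_I\pi_I\Big)\mu_{j-1}+\sum_I\pi_I\nu_I.$$
A word drawn from the component $\nu_I$ has *level* $j$ and *type* $I$. Its length is at most $L_j:=3HN$.

We have $L_j^{1+2\lambda}\sum_I\pi_I\lesssim K^2N^{2\lambda-2\lambda'}$, which tends to zero as $n\to\infty$. So, if $n(j)$ grows fast enough, $\mu_j$ converges to a law $\mu_\infty$ in length-weighted total variation. Moreover, for every $j$, each $\mu\in\{\mu_j,\mu_{j+1},\dots,\mu_\infty\}$ then has these properties:

(a) it satisfies (3.19);

(b) with the parameters of level $j$, $\mu\ge(1-1/N)\mu_{j-1}$, and the weight of type $I$ in $\mu$ lies in $[\pi_I/2,\pi_I]$;

(c) the law of its word process on $[1,n(j)]$ is within $1/j$ of that for $\mu_j$ in total variation.

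*Step 2: the mixing rate.* Let $P$ be the law of the word process for such a $\mu$. For $l\in I$, define a finite measure $Q_{I,l}$ on sign sequences as follows. Place a $\nu_I$-word so that its segment $l$ covers position $0$, continue on both sides with independent $\mu$-words, and sum over all placements.

Let $\mathcal D_{I,l}$ be the event that position $0$ lies in segment $l$ of a word of level $j$ and type $I$. On this event, the law of the letters is $Q_{I,l}$ times the weight of type $I$, divided by $\bar L$. We claim that, for every $I$ and $l\in I$,
$$Q_{I,l}\lesssim N^{1+\Lambda'(u(I))}P.\tag{4.7}$$

If $u(I)>2\lambda'$, this follows from (b). Otherwise $\Lambda'(u(I))=u(I)$. Removing the conditioning from the segments costs a factor at most $N^{u(I)}$. The unconditioned segments consist of $O(N)$ independent $\mu_{j-1}$-words, ended at a stopping time. By (b), replacing these by $\mu$-words costs a bounded factor. The result is $P$ conditioned on a renewal just before the start of the word, which is at most $\frac32P$. There are $O(N)$ starting positions, so (4.7) follows.

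Put $I^-=I\cap[1,l]$ and $I^+=I\cap[l,K]$. The letters at positions $\le0$ have the same marginal under $Q_{I,l}$ as under $Q_{I^-,l}$. Those at positions $>0$ have the same marginal under $Q_{I,l}$ as under $Q_{I^+,l}$. For $F,F'$ as in (3.20) and $u(I)>2\lambda'$, the Cauchy–Schwarz inequality and (4.7) give
$$E[|FF'|;\mathcal D_{I,l}]\lesssim N^{-\Lambda'(u(I))+\frac12\Lambda'(u(I^-))+\frac12\Lambda'(u(I^+))}\|F\|_2\|F'\|_2.$$
Now $u(I^-)+u(I^+)=u(I)+O(1/\log N)$. Since $\Lambda'$ is concave and $\Lambda'(u(I))=\lambda'+\Lambda'(u(I)/2)$, the power of $N$ above is $O(N^{-\lambda'})$.

There are at most $K^3$ pairs $(I,l)$, and the constants do not depend on later levels. So for $n(j)$ large, level $j$ contributes at most $2^{-j}L_j^{-\lambda}\|F\|_2\|F'\|_2$ to the left side of (3.20). Only levels with $L_j>k+1$ contribute, and (3.20) follows.

By Lemma 3.8, the word processes of all $\mu_j$ and of $\mu_\infty$ satisfy (A1) with a common bound on $\rho$. Let $(e_i)$ be the process of $\mu_\infty$. By (3.1) and convergence of the finite-dimensional laws, $\sigma_j\to\sigma$.

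*Step 3: the maximal deviation.* Suppose that a word of level $j$ and full type starts in a window $(r-H)N+[1,N/K^2]$, where $r2^{-m}\in\mathcal T$. This word covers the support of $(x_{i-rN})$. On its segment $l$, replace the weights by $N^{-1/2}y_l/y$. By (4.6), summation by parts and the bound on partial sums, the total error is $O(N^{-1/2}\sqrt{hK})=O(1)$. Therefore
$$\Big|\sum_ix_{i-rN}e_i\Big|\ge\sigma_{j-1}\sqrt{\frac hN}\sum_l\frac{y_l^2-|y_l|}y-O(1)\ge\sigma_{j-1}\sqrt{2u\log N}\,(1-C/y)\tag{4.8}$$
for large $n$, where $C$ depends only on $\phi$.

It remains to show that such a word occurs. Work with the process of $\mu_j$, and keep every $4H$th window. This leaves $N^{\theta+o(1)}$ windows, and there is a renewal between any two consecutive ones. Condition on the past up to the first renewal after a window.

With probability at least $1/2$, no word of level $j$ starts before the end of the next window. In that case the next window contains at least $N/(2K^2L_{j-1})$ starting points of words. Each new word has full type with probability $\pi_{\{1,\dots,K\}}$. Summing over the possible starting points, the probability that the first word of level $j$ starts in the next window and has full type is at least
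$$\frac{N\pi_{\{1,\dots,K\}}}{4K^2L_{j-1}}=N^{-\Lambda'(u_*)+o(1)}.$$
Since $\Lambda'(u_*)<\theta$, some window succeeds with probability at least $1-1/j$ when $n(j)$ is large. By (c), for the process of $\mu_\infty$, the final bound in (4.8) holds for some $r$ with probability at least $1-2/j$.

As $j\to\infty$, we have $u\to\kappa^2\theta$, $y\to\infty$ and $\sigma_{j-1}\to\sigma$. Hence $M_n\ge(\kappa-o_P(1))\sqrt{2\log2^m}$ along $n(j)$. Part (i), with $p$ large, gives the reverse inequality. □

*Proof of Corollary 2.1* Choose $p'\in(2,p]$ with $p'<2+4\lambda$ and $\gamma<1-2/p'$. Assumptions (A1) and (A2) remain true for $p'$, so Theorem 2.2 applies. The law of $M_n^*$ is continuous by Lemma A.7, and the first assertion follows.

Theorem 2.3(i), applied to independent normal errors with large $p$ and $\lambda$, gives
$$M_n^*\le(1+o_P(1))\sqrt{2\log2^m}.\tag{4.9}$$
Since $\kappa>1$ in Theorem 2.3(ii), the second assertion follows. □

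*Proof of Corollary 2.2* Choose $\gamma$ with $2\lambda/(1+2\lambda)<\gamma<1-2/p$, put $m=\lfloor\gamma\log_2n\rfloor$, and fix any $\phi$ satisfying (A3). Take the sequence of Theorem 2.3(ii). By (4.3), a coupling with error $O_P(n^{1/p})$ would give $M_n=M_n^*+o_P(1)$. This contradicts (4.9), because $\kappa>1$. □

## Appendix

**Lemma A.1** (Shao [20]) *Let $(X_i)$ be centered with $\rho(n)\le C_0n^{-\lambda}$, and let $q\ge2$. There is $C=C(q,C_0,\lambda)$ such that*
$$E\max_{k\le n}|X_1+\dots+X_k|^q\le C\Big(n^{q/2}\max_{i\le n}\|X_i\|_2^q+n\max_{i\le n}\|X_i\|_q^q\Big).$$

**Lemma A.2** (Ibragimov and Rozanov [21]) *A weakly stationary sequence with $\sum_k\rho(2^k)<\infty$ has a continuous spectral density $f$. In particular, $n^{-1}\operatorname{Var}S_n\to2\pi f(0)$.*

**Lemma A.3** (Sakhanenko [22]) *Let the $X_k$ be conditionally independent and conditionally centered given a countably generated σ-field $\mathcal K$. Suppose that $r_k\uparrow\infty$ and $\sum_kE|X_k/r_k|^q<\infty$ for some $q>2$. On an enlarged space there are independent standard normal $N_k$, independent of $\mathcal K$, with*
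$$\sum_{i\le k}\{X_i-\operatorname{Var}(X_i|\mathcal K)^{1/2}N_i\}=o(r_k)\quad\text{a.s.}$$

Sakhanenko's theorem couples independent centered $X_i$ with independent centered normal $X_i'$ of the same variances so that $E\max_k|\sum_{i\le k}(X_i-X_i')|^q\le C_q\sum_iE|X_i|^q$. To obtain the stated form, apply it conditionally to $X_i/r_i$ on consecutive finite ranges over which the sums of $E|X_i/r_i|^q$ are bounded by a geometric sequence. Choose optimal couplings measurably, and use Kronecker's lemma.

**Lemma A.4** (Goldstein [23]) *If two random sequences in a Polish space satisfy $d_{TV}((X_i)_{i\ge k},(X_i')_{i\ge k})\to0$, they can be coupled so that almost surely $X_i=X_i'$ for all large $i$.*

**Lemma A.5** (a weak form of Kabanov, Liptser and Shiryaev [24]) *Let $P,Q$ be laws of sequences in Polish spaces, with successive conditional laws $p_i,q_i$, and put $h_i=1-\int\sqrt{dp_i\,dq_i}$. If $E_P\sum_ih_i\le\epsilon^2$ with $0<\epsilon<1$, then $d_{TV}(P,Q)\le\epsilon+2\sqrt{2\epsilon}$. Here $h_i\le\min\{d_{TV}(p_i,q_i),\mathrm{KL}(p_i|q_i)\}$.*

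Indeed, let $Q^*$ use $q_i$ while $h_1+\dots+h_i\le\epsilon$, and $p_i$ afterwards. By backward induction, the Hellinger affinity of $P$ and $Q^*$ on any finite horizon is at least $1-\epsilon$. So $d_{TV}(P,Q^*)\le\sqrt{2\epsilon}$. The measures $Q$ and $Q^*$ agree on $\{\sum h_i\le\epsilon\}$, and the complement has $Q^*$-probability at most $\epsilon+\sqrt{2\epsilon}$.

**Lemma A.6** (Gaussian logarithmic Sobolev inequality with the perturbation lemma of Holley and Stroock [25]) *Let $\pi(v)\propto\exp\{-v^2/(2c)-\Theta(v)\}$, where $\Theta$ is smooth and $|\Theta|\le1$. For every smooth positive density $p$,*
$$\mathrm{KL}(p|\pi)\le Cc\int\{(\log p)'-(\log\pi)'\}^2p\,dv,$$
*where $C$ is an absolute constant.*

**Lemma A.7** (Chernozhukov, Chetverikov and Kato [26]) *Let $M$ be the a.s. finite supremum of the absolute value of a separable centered Gaussian process with unit variances. Then $\sup_uP(|M-u|\le\epsilon)\le4\epsilon(EM+1)$ for all $\epsilon>0$.*
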